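# Short proofs and corrected rates for the approximation of mixed Nash equilibria by entropy regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Iverson, Wijetunga, Chang and Wang (UAI 2026) state three rates for the duality gap of the quantal response equilibrium of a zero-sum game at inverse temperature $\beta$. We derive the first two from additive games $V(x)-W(y)$ and two one-line estimates for Gibbs measures. For finite games we recover their bounds on a wider range of $\beta$. For $\alpha$-Hölder payoffs we find that the rate is asymptotic to $(d_x+d_y)\log(L\beta)/(\alpha\beta)$, which implies their bounds and closes the gap they left open. The third rate, $(d_x+d_y)/(2\beta)+\mathcal O(\beta^{-2})$ for every smooth game with sparse non-degenerate equilibria, is false as stated. We give a counterexample and prove the expansion with the correct leading constant.

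## 1 INTRODUCTION

Adding entropy to both players' objectives in a zero-sum game replaces the mixed Nash equilibria (MNE) by a single quantal response equilibrium (QRE). The cost of this replacement is measured by the duality gap of the QRE in the original game. The main result of Nguyen et al. [8] describes this gap for finite, Hölder and smooth payoffs.

Their lower bounds for the first two classes multiply two centered potentials to form a payoff, and then check that the product lies in the class. We subtract the potentials instead. The players then do not interact, and both the QRE and membership in the class are immediate. The remaining single-player estimates depend only on the volume of one set.

**Contributions.** We treat all three settings and use no result of [8] in the proofs.

- **Finite games** (Section 5): We prove [8, Proposition 5] with a threshold on $\beta$ four times smaller. The proof needs no product construction, inclusion condition or analysis of extremal potentials.
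- **Continuous games** (Section 6): The same two lemmas give the Hölder rates of [8, Lemmas 12 and 13], without threshold optimization or Gamma integrals. They also show that the logarithm is necessary.
- **Smooth payoffs** (Section 7): We cannot prove [8, Proposition 16] as written, because its leading constant is wrong in general. We prove the expansion with the missing term restored and the same remainder, and we determine exactly when that term vanishes. A parity argument replaces the explicit Taylor expansions. The correction requires one lemma with no counterpart in [8].

## 2 RELATED WORKS

**Approximation quality of QRE.** The QRE is due to McKelvey and Palfrey [7]. Upper bounds on its duality gap appear in Cen, Wei and Chi [3] for finite games, and in Domingo-Enrich et al. [4] and Becker and Sunberg [1] for Lipschitz games. The only lower bounds we know of are those of [8]. We borrow four ideas from that paper: the decomposition (3), monotonicity in $\beta$, the test vector for finite games, and the truncated cone. They use the truncated cone at a fixed height for bounded payoffs, while we let its height shrink with $\beta$.

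**Gibbs measures.** Bounding the mean energy through the partition function and Jensen's inequality is standard; see Beltrán and Hardy [2, Lemma 2.2]. The cancellation of odd terms in Laplace's method is classical, as are the weights $(\det H_i)^{-1/2}$ of non-degenerate wells [6].

**Sparse equilibria.** The non-degeneracy hypothesis and the parametrization by weights and positions used in Appendix A come from Wang and Chizat [9]. Assuming a unique MNE, they prove an error bound related to our Lemma 11.

## 3 PROBLEM SETTING AND STATEMENT

### 3.1 PROBLEM SETTING

**Games.** The strategy sets $\mathcal X,\mathcal Y$ are finite sets or unit tori. They carry the uniform probability measure, and $|A|$ denotes the measure of a set $A$. The payoff $\ell$ is continuous, and the first player minimizes it. Measures $\mu,\nu$ define the potentials

$$V_\nu=\int\ell(\cdot,y)\,\nu(\mathrm dy),\qquad W_\mu=-\int\ell(x,\cdot)\,\mu(\mathrm dx).$$

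**Mixed Nash equilibria.** The Nikaido–Isoda error, or duality gap, of a pair of mixed strategies is $\mathrm{NI}(\mu,\nu)=-\min V_\nu-\min W_\mu$. Since $\mathbb E_\mu V_\nu+\mathbb E_\nu W_\mu=0$,

$$\mathrm{NI}(\mu,\nu)=(\mathbb E_\mu V_\nu-\min V_\nu)+(\mathbb E_\nu W_\mu-\min W_\mu).\tag{1}$$

An MNE is a zero of NI, that is, a pair with $\operatorname{supp}\mu\subset\arg\min V_\nu$ and $\operatorname{supp}\nu\subset\arg\min W_\mu$. One exists for every continuous payoff on compact strategy sets [5]. NI is weakly continuous, and it is a convex function of $\mu$ plus a convex function of $\nu$. Hence the MNE form a closed convex product set.

**Quantal response equilibria.** Let $\mu_V^\beta$ be the probability measure with density proportional to $e^{-\beta V}$, and write

$$\mathcal E_\beta(V)=\mathbb E_{\mu_V^\beta}V-\min V.$$

Neither changes when a constant is added to $V$. As in [8], the QRE is the unique pair $(\hat\mu,\hat\nu)$ with

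$$\hat\mu=\mu^\beta_{V^\beta},\qquad \hat\nu=\mu^\beta_{W^\beta},\qquad\text{where } V^\beta=V_{\hat\nu},\quad W^\beta=W_{\hat\mu}.\tag{2}$$

By (1), its error is

$$\mathrm{NI}_\ell(\beta)=\mathcal E_\beta(V^\beta)+\mathcal E_\beta(W^\beta).\tag{3}$$

### 3.2 PROBLEM STATEMENT

The minimax rate of a payoff class $\mathcal L$ is

$$\varepsilon_{\mathcal L}(\beta^{-1})=\inf_{0<\gamma\le\beta}\ \sup_{\ell\in\mathcal L}\mathrm{NI}_\ell(\gamma).$$

All our upper bounds take $\gamma=\beta$, so they hold for $\mathrm{NI}_\ell(\beta)$ for each $\ell\in\mathcal L$.

## 4 REDUCTION TO A SINGLE-PLAYER ANALYSIS

Identity (3) reduces upper bounds to a single player. The next lemma does so for lower bounds.

**Lemma 1** (Additive games). *If $\ell(x,y)=V(x)-W(y)$ belongs to $\mathcal L$, then*

$$\varepsilon_{\mathcal L}(\beta^{-1})\ge\mathrm{NI}_\ell(\beta)=\mathcal E_\beta(V)+\mathcal E_\beta(W).$$

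*Proof.* Whatever the strategies, the potentials are $V$ and $W$ up to constants. So $\mathrm{NI}_\ell(\gamma)=\mathcal E_\gamma(V)+\mathcal E_\gamma(W)$ for all $\gamma$. This is nonincreasing in $\gamma$, because $\frac{\mathrm d}{\mathrm d\gamma}\mathcal E_\gamma(V)=-\mathrm{Var}_{\mu_V^\gamma}(V)$. □

**Remark 2.** With $V,W$ centered under their Gibbs measures, the payoff used in [8, Lemma 3] is $(V-c)(W+c)/c=V-W-c+VW/c$. The last term integrates to zero against either Gibbs measure, so it changes neither the QRE nor its error. Dropping it removes the need to verify an inclusion condition.

**Lemma 3** (Volume bounds). *Let $\min V=0$, $h\ge0$ and $|A|>0$.*

1. *If $V\le h$ on $A$, then $\mathcal E_\beta(V)\le h+\beta^{-1}\log(1/|A|)$.*
2. *If $V=h$ outside $A$, then $\displaystyle\mathcal E_\beta(V)\ge h\,\frac{1-|A|}{1-|A|+|A|e^{\beta h}}$.*

*Proof.* For part 1, Jensen's inequality gives

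$$e^{\beta\mathcal E_\beta(V)}\le\mathbb E_{\mu_V^\beta}e^{\beta V}=\Big(\int e^{-\beta V}\Big)^{-1}\le\frac{e^{\beta h}}{|A|}.$$

For part 2, the integral of $e^{-\beta V}$ equals $(1-|A|)e^{-\beta h}$ outside $A$ and is at most $|A|$ on $A$. □

## 5 FINITE GAMES

**Proposition 4.** *Let $M,N\ge2$ and $\mathcal L=\{\ell\in\mathbb R^{M\times N}:\|\ell\|_\infty\le B\}$. Then*

$$\frac{\log(M-1)+\log(N-1)}{2\beta}\le\varepsilon_{\mathcal L}(\beta^{-1})\le\frac{\log M+\log N}{\beta}.$$

*The upper bound holds for all $\beta>0$, and the lower bound for $\beta\ge B^{-1}\log((M\vee N)-1)$.*

*Proof.* For the upper bound, apply Lemma 3(1) to each term of (3), with $A$ a single minimizer and $h=0$.

For the lower bound, let $V=(0,h,\dots,h)$ with $h=\beta^{-1}\log(M-1)$. Lemma 3(2) with $|A|=1/M$ gives $\mathcal E_\beta(V)\ge h/2$. Define $W$ in the same way with $N$. Both take values in $[0,B]$, so $V-W\in\mathcal L$ and Lemma 1 applies. □

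## 6 CONTINUOUS GAMES

From now on $\mathcal X=\mathbb T^{d_x}$ and $\mathcal Y=\mathbb T^{d_y}$, and $\|x\|$ is the Euclidean distance to $0$ on the torus.

### 6.1 BOUNDED PAYOFFS

The next result sharpens [8, Proposition 10], where the rate is placed between $B/2$ and $2B$.

**Proposition 5.** *For the class $\mathcal L$ of continuous payoffs with $\|\ell\|_\infty\le B$, we have $\varepsilon_{\mathcal L}(\beta^{-1})=2B$ for all $\beta>0$.*

*Proof.* Clearly $\mathrm{NI}\le2B$. For $V(x)=\min\{\|x\|/\delta,B\}$, Lemma 3(2) gives $\mathcal E_\beta(V)\to B$ as $\delta\to0$. Choose $W$ likewise and apply Lemma 1. □

### 6.2 HÖLDER-CONTINUOUS PAYOFFS

For $\alpha\in(0,1]$ and $L,B>0$, let $\mathcal L_\alpha$ consist of the payoffs that are $\alpha$-Hölder with constant $L$ and satisfy $\|\ell\|_\infty\le B$.

**Proposition 6.** *For $\beta\ge1/L$,*

$$\varepsilon_{\mathcal L_\alpha}(\beta^{-1})\le\frac{(d_x+d_y)\log(eL\beta)}{\alpha\beta},\tag{4}$$

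*and as $\beta\to\infty$,*

$$\varepsilon_{\mathcal L_\alpha}(\beta^{-1})\ge(1-o(1))\,\frac{(d_x+d_y)\log(L\beta)}{\alpha\beta}.\tag{5}$$

*Proof.* Write $d$ for the dimension of the player under consideration.

*Upper bound.* Each potential in (3) is an average of $\alpha$-Hölder functions with constant $L$, and so is one itself. Let $A$ be the cube of side $r=(L\beta)^{-1/\alpha}\le1$ centered at a minimizer. On $A$ the potential exceeds its minimum by at most $L(dr)^\alpha\le d/\beta$. Lemma 3(1) bounds its term in (3) by $d/\beta+d\log(L\beta)/(\alpha\beta)$, which gives (4).

*Lower bound.* Fix $\tau\in(0,1)$ and put

$$h=\frac{\tau d\log(L\beta)}{\alpha\beta},\qquad V(x)=\min\Big\{\frac L2\|x\|^\alpha,\ h\Big\}.$$

Define $W$ likewise. For large $\beta$ both take values in $[0,B]$, so $V-W\in\mathcal L_\alpha$. We have $V=h$ outside a ball $A$ of radius $(2h/L)^{1/\alpha}$, and

$$|A|e^{\beta h}\le2^d\big(2\beta h\,(L\beta)^{\tau-1}\big)^{d/\alpha}\longrightarrow0.$$

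Lemma 3(2) therefore gives $\mathcal E_\beta(V)\ge(1-o(1))h$. Apply Lemma 1 and let $\tau\uparrow1$. □

The lower bound of [8] is $(1-o(1))(d_x+d_y)/(\alpha\beta)$ and requires $B$ to be large enough. Inequality (5) gains the logarithm, holds for every $B>0$, and answers the question in [8, Remark 14].

## 7 SMOOTH PAYOFFS WITH SPARSE NON-DEGENERATE MNE

Let $\mathcal S$ be the class of smooth payoffs for which every MNE $(\mu^*,\nu^*)$ satisfies the following conditions, where $V^*=V_{\nu^*}$ and $W^*=W_{\mu^*}$.

- **Sparsity.** The strategies are finite sums $\mu^*=\sum_ia_i^*\delta_{x_i^*}$ and $\nu^*=\sum_jb_j^*\delta_{y_j^*}$ with positive weights.
- **Non-degeneracy.** The minimizers of $V^*$ are exactly the $x_i^*$, and $\nabla^2V^*(x_i^*)\succ0$. The same holds for $W^*$ and the $y_j^*$.

This is the class of [8, Section 7]. We read the gap condition there as excluding minimizers outside the support, as in its source [9, Assumptions 5 and 6]. Remark 9 covers a weaker reading. Define

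$$w_i=a_i^*\sqrt{\det\nabla^2V^*(x_i^*)},\qquad K_x=\sum_ia_i^*\log\frac{\max_kw_k}{w_i}\ \ge0,$$

and define $K_y$ in the same way from $\nu^*$ and $W^*$.

**Proposition 7.**

1. (Instance-wise rate) *Every $\ell\in\mathcal S$ has a unique MNE, and*
$$\mathrm{NI}_\ell(\beta)=\frac{d_x+d_y}{2\beta}+\frac{K_x+K_y}{\beta}+\mathcal O_\ell(\beta^{-2}).\tag{6}$$
2. (Minimax rate) *Let $\mathcal S_L$ be the set of $L$-Lipschitz members of $\mathcal S$. As $\beta\to\infty$,*
$$\frac{d_x+d_y}{2\beta}-\mathcal O(\beta^{-2})\le\varepsilon_{\mathcal S_L}(\beta^{-1})\le\frac{(d_x+d_y)\log(eL\beta)}{\beta}.$$

The proof is in Appendix A. Proposition 16 of [8] asserts (6) without the middle term. That assertion is thus true exactly when, for each player, the $w_i$ are all equal. This includes pure equilibria and the symmetric game tested numerically in [8].

The argument in [8, Appendix D.3] takes $V^\beta$ to have as many global minimizers as $V^*$, but the wells persist only as local minimizers. Wells of equal depth would receive masses proportional to $(\det\nabla^2V^*(x_i^*))^{-1/2}$, whereas the masses must tend to $a_i^*$. In general the depths must therefore differ at order $1/\beta$, and this produces $K_x$.

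**Proposition 8** (Counterexample). *For $\kappa>0$, the payoff on $\mathbb T\times\mathbb T$*

$$\ell(x,y)=e^{\kappa\cos2\pi x}\sin^2 2\pi x-\sin^2 2\pi y+\cos2\pi x\,\cos2\pi y$$

*belongs to $\mathcal S$ and satisfies $\mathrm{NI}_\ell(\beta)=(1+\kappa/2)/\beta+\mathcal O(\beta^{-2})$. Moreover, for $d_x=d_y=1$ we have $\varepsilon_{\mathcal S}(\beta^{-1})=\infty$ for every $\beta$.*

*Proof.* Let both players be uniform on $\{0,\frac12\}$. The potentials are then $V^*=e^{\kappa\cos2\pi x}\sin^2 2\pi x$ and $W^*=\sin^2 2\pi y$. Both are minimized exactly on $\{0,\frac12\}$, so this pair is an MNE. Since the MNE form a product set, every MNE is supported on these points. There the game is matching pennies, so the MNE is unique.

The second derivatives at the minimizers are $8\pi^2e^{\pm\kappa}$ for $V^*$ and $8\pi^2$ for $W^*$. Hence $\ell\in\mathcal S$, $K_x=\kappa/2$ and $K_y=0$, and (6) gives the expansion.

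Finally, $\mathcal S$ is closed under positive scaling. For every $\gamma>0$ we have $\mathrm{NI}_{c\ell}(\gamma)=c\,\mathrm{NI}_\ell(c\gamma)\to(1+\kappa/2)/\gamma$ as $c\to\infty$, and $\kappa$ is arbitrary. □

So the common Lipschitz bound in Proposition 7(2), which the proof in [8] uses implicitly, cannot be dropped.

**Remark 9** (On the hypothesis). The counterexample satisfies the gap condition of [8] for every radius $\delta>0$, so it does not depend on our reading. Suppose one allows minimizers outside the support and asks only that all minimizers be non-degenerate. Lemma 10 below, applied along weakly convergent subsequences of QRE, still gives

$$\frac{d_x+d_y}{2\beta}-\mathcal O_\ell(\beta^{-2})\le\mathrm{NI}_\ell(\beta)\le\mathcal O_\ell(\beta^{-1}),$$

because $0\le a_i\Delta_i\le C\Delta_ie^{-\Delta_i}\le C$ in (8).

## 8 DISCUSSION AND CONCLUSION

For finite and Hölder payoffs, games without interaction already attain the worst-case rates, which is why Lemmas 1 and 3 suffice. For a fixed smooth game the interaction does matter. It prescribes the equilibrium weights, and their mismatch with the Laplace weights adds $(K_x+K_y)/\beta$ to the error. The order $1/\beta$ found in [8] is correct, but the inverse temperature needed for a given accuracy cannot be chosen from the dimensions alone.

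## A PROOFS FOR SMOOTH SPARSE MNE (SECTION 7)

### A.1 LAPLACE'S METHOD WITH UNEQUAL WELLS

**Lemma 10.** *Let $U^*\in C^4(\mathbb T^d)$ have finitely many minimizers $z_i^*$, all with positive definite Hessian. Every $U$ in a small $C^4$ neighborhood of $U^*$ has local minimizers $z_i$, which tend to $z_i^*$ as $U\to U^*$, with the following property. Put*

$$H_i=\nabla^2U(z_i),\quad\Delta_i=\beta(U(z_i)-\min U),\quad c_i=\frac{e^{-\Delta_i}}{\sqrt{\det H_i}},\quad a_i=\frac{c_i}{\sum_kc_k}.$$

*Then $\min_i\Delta_i=0$ and, as $\beta\to\infty$, uniformly in $U$ and in $f\in C^2$,*

$$\mathbb E_{\mu_U^\beta}f=\sum_ia_if(z_i)+\mathcal O(\|f\|_{C^2}/\beta),\tag{7}$$

$$\beta\,\mathcal E_\beta(U)=\frac d2+\sum_ia_i\Delta_i+\mathcal O(1/\beta).\tag{8}$$

*Proof.* Choose $r,\sigma>0$ so that the closed balls $B(z_i^*,3r)$ are embedded and disjoint, with $\nabla^2U\succeq2\sigma I$ on them for all $U$ near $U^*$. Let $z_i$ minimize $U$ on the $i$-th ball, so that $z_i\to z_i^*$ as $U\to U^*$. On a small enough neighborhood of $U^*$ we have $\|z_i-z_i^*\|<r/2$, and $U-\min U\ge\xi$ outside $\bigcup_iB(z_i,r)$ for a fixed $\xi>0$. In particular, some $\Delta_i$ is zero. Normalize $\min U=0$.

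Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,r)$ and is supported in $B(0,2r)$. For a given well $i$, for $k\in\{0,1\}$ and for $t\in\mathbb R$, set

$$\phi(t,u)=\int_0^1(1-s)\,u^\top\nabla^2U(z_i+stu)\,u\,\mathrm ds,\qquad J(t)=\int_{\mathbb R^d}\chi(tu)f(z_i+tu)\,\phi^ke^{-\phi}\,\mathrm du.$$

When $\|tu\|\le2r$ we have $\phi\ge\sigma\|u\|^2$. Also, $\phi$ and its first two $t$-derivatives are $\mathcal O(1+\|u\|^4)$. We may therefore differentiate twice under the integral, which gives $J''=\mathcal O(\|f\|_{C^2})$. The substitution $u\mapsto-u$ shows that $J$ is even. Hence $J(t)=J(0)+\mathcal O(\|f\|_{C^2}t^2)$, where $J(0)$ is the Gaussian integral

$$J(0)=f(z_i)\,(d/2)^k\,(2\pi)^{d/2}(\det H_i)^{-1/2}.$$

Take $t=\beta^{-1/2}$. Taylor's formula gives $\beta U(z_i+tu)=\Delta_i+\phi(t,u)$, so summing over the wells yields

$$\Big(\frac\beta{2\pi}\Big)^{d/2}\int fe^{-\beta U}=\sum_ic_if(z_i)+\mathcal O(\|f\|_{C^2}/\beta),$$

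$$\Big(\frac\beta{2\pi}\Big)^{d/2}\int\beta Ue^{-\beta U}=\sum_ic_i\Big(\Delta_i+\frac d2\Big)+\mathcal O(1/\beta).$$

The errors are uniform because $(1+\Delta_i)e^{-\Delta_i}\le1$, and because $U\ge\xi$ wherever the cutoffs do not sum to $1$. Divide both lines by the first with $f=1$. Since some $\Delta_i$ is zero, $\sum_ic_i$ is bounded below, and (7) and (8) follow. □

### A.2 STABILITY OF THE EQUILIBRIUM

Fix $\ell\in\mathcal S$ and an MNE with weights and positions $\theta^*=(a^*,x^*,b^*,y^*)$. For $\theta=(a,x,b,y)$ with $\sum_ia_i=\sum_jb_j=1$, put

$$\mu_\theta=\sum_ia_i\delta_{x_i},\qquad\nu_\theta=\sum_jb_j\delta_{y_j},\qquad F(\theta)=\sum_{i,j}a_ib_j\,\ell(x_i,y_j).$$

We eliminate $a_1$ and $b_1$ using the constraints. Up to sign, the components of $\nabla F$ are then

$$V_{\nu_\theta}(x_i)-V_{\nu_\theta}(x_1),\quad a_i\nabla V_{\nu_\theta}(x_i),\quad W_{\mu_\theta}(y_j)-W_{\mu_\theta}(y_1),\quad b_j\nabla W_{\mu_\theta}(y_j).\tag{9}$$

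They vanish whenever $\theta$ has positive weights and describes an MNE.

**Lemma 11.** *The Hessian $\nabla^2F(\theta^*)$ is invertible, and the MNE is unique.*

*Proof.* Write the Hessian as $\begin{pmatrix}P&C\\C^\top&-Q\end{pmatrix}$, with one block for each player. Consider tangent vectors $p=(\dot a,\dot x)$ and $q=(\dot b,\dot y)$, so that $\sum_i\dot a_i=\sum_j\dot b_j=0$. Since $F(a,x,b^*,y^*)=\sum_ia_iV^*(x_i)$ and the $x_i^*$ minimize $V^*$,

$$p^\top Pp=\sum_ia_i^*\,\dot x_i^\top\nabla^2V^*(x_i^*)\,\dot x_i\ge0.$$

The analogous formula holds for $Q$. If $(p,q)$ is in the kernel, pairing with $(p,-q)$ gives $p^\top Pp+q^\top Qq=0$. Hence $\dot x=0$, $\dot y=0$ and $C^\top p=Qq=0$.

Let $\eta=\sum_i\dot a_i\delta_{x_i^*}$ and $g=W_\eta$. By (9), the equation $C^\top p=0$ says that $g$ has zero gradient and a common value at the $y_j^*$. That value is $\mathbb E_{\nu^*}g=-\int V^*\mathrm d\eta=0$. Thus $g=\mathcal O(D^2)$, where $D$ is the distance to $\operatorname{supp}\nu^*$.

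The set $T=\{s\in\mathbb R:(\mu^*+s\eta,\nu^*)\text{ is an MNE}\}$ is closed and contains $0$. We claim that it is open. For $s\in T$, the definition of $\mathcal S$ applied to this MNE shows that all weights $a_i^*+s\dot a_i$ are positive. It also shows that $W^*+sg$ is minimal at the $y_j^*$ and exceeds its minimum by at least $cD^2$ for some $c>0$. Because $g=\mathcal O(D^2)$, these properties persist for nearby $s$, which proves the claim.

So $T=\mathbb R$. The weights must stay nonnegative, which forces $\dot a=0$. Exchanging the players gives $\dot b=0$, so the kernel is trivial.

Finally, the MNE form a convex product set, so by non-degeneracy they all have the same supports. A second MNE would give a segment of critical points of $F$ ending at $\theta^*$. This is impossible when the Hessian is invertible. □

### A.3 PROOF OF PROPOSITION 7

*Instance-wise rate.* Since $\ell$ is Lipschitz, (4) gives $\mathrm{NI}_\ell(\beta)\to0$. By weak compactness and uniqueness of the MNE, the QRE converges weakly to $(\mu^*,\nu^*)$. As $\ell$ is smooth, $V^\beta\to V^*$ and $W^\beta\to W^*$ in $C^4$.

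Apply Lemma 10 to $V^\beta$ and to $W^\beta$, and collect the resulting weights and local minimizers in $\theta=(a,x,b,y)$. The positions converge to those of $\theta^*$. By (7) applied to bump functions, so do the weights. With $H_i=\nabla^2V^\beta(x_i)$, the definition of $a_i$ and the fact that $\min_i\Delta_i=0$ give

$$\Delta_i=\log\frac{\max_ka_k\sqrt{\det H_k}}{a_i\sqrt{\det H_i}}.\tag{10}$$

In particular the $\Delta_i$ are bounded, and $\sum_ia_i\Delta_i\to K_x$. It remains to show that this convergence has rate $1/\beta$.

Apply (7) for $\hat\nu$ to $\ell(x,\cdot)$ and to its first two $x$-derivatives. This gives

$$\|V^\beta-V_{\nu_\theta}\|_{C^2}=\mathcal O(1/\beta).\tag{11}$$

We also have $\nabla V^\beta(x_i)=0$ and $V^\beta(x_i)-V^\beta(x_1)=(\Delta_i-\Delta_1)/\beta$. The same statements hold for the second player, so (9) yields $\nabla F(\theta)=\mathcal O(1/\beta)$. Since $\theta\to\theta^*$ and $\nabla^2F(\theta^*)$ is invertible, $\theta-\theta^*=\mathcal O(1/\beta)$.

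By (11) again, $H_i=\nabla^2V^*(x_i^*)+\mathcal O(1/\beta)$. The right side of (10) is locally Lipschitz in the weights and Hessians, so $\sum_ia_i\Delta_i=K_x+\mathcal O(1/\beta)$. The same argument applies to $K_y$, and (8) and (3) now give (6).

*Minimax rate.* The upper bound is (4) with $\alpha=1$, whose proof does not use $B$. For the lower bound, take

$$\ell(x,y)=c\sum_k\sin^2\pi x_k-c\sum_k\sin^2\pi y_k,$$

with $c>0$ small enough that $\ell$ is $L$-Lipschitz. Its only MNE is $(\delta_0,\delta_0)$, which is non-degenerate and has $K_x=K_y=0$. Lemma 1 and (6) give the bound. □
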